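\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
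\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{remark}{Remark}

\title{A Short Proof of Dimension-Free Score Estimation\\ Under the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models generate data from an estimate of the score of the noised data distribution. Azangulov, Rousseau and Deligiannidis proved that, for a smooth density on an unknown submanifold of $\R^D$, this score can be learned at a nearly optimal rate that does not depend on $D$.

We give a short, self-contained proof of their theorem, including its tail bound. We minimize the denoising score matching loss over the scores of finitely many measures, whose atoms are linear combinations of a few data points. No manifold estimator and no expansion of the score are needed. The proof assumes less smoothness of the manifold, puts no restriction on $D$, and also gives the Wasserstein rate. For surfaces, we correct the logarithmic factor in the original statement and show that ours is optimal.
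\end{abstract}

\section{Introduction}

A diffusion model learns a distribution $\mu$ on $\R^D$ by estimating its score after Gaussian noise has been added, and then uses the estimate to remove the noise. In applications $D$ is very large. A common explanation of why learning remains possible is the \emph{manifold hypothesis}: $\mu$ lives on a manifold $M$ of small dimension $d$.

Azangulov, Rousseau and Deligiannidis~\cite{ARD} made this explanation quantitative. Suppose that $\mu$ has an $\alpha$-smooth density on $M$ and $d\ge3$. Their main theorem \cite[Theorem 3.1]{ARD} provides a score estimator, based on $n$ samples, with weighted squared error $n^{-2(\alpha+1)/(2\alpha+d)}\polylog n$. It also shows that the estimator predicts the added noise up to an error $O(\log n)$. Neither bound involves $D$. The original proof is long, and our aim is to give a short one.

\subsection{Related Works}

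Oko, Akiyama and Suzuki~\cite{OAS} obtained nearly minimax rates for diffusion models with full-dimensional data. Tang and Yang~\cite{TY} extended them to manifolds, with constants that grow with $D$. A concise proof for full-dimensional data is given in~\cite{SAL}. The recent manifold results~\cite{ZHZWC,FSLN} have prefactors polynomial in $D$, as does the result of~\cite{YP} under a relaxed manifold assumption. The rates of~\cite{CBB} depend on a weaker notion of dimension and do not exploit the smoothness of the density.

We know of two routes to the bound without $D$, both in~\cite{ARD}. The first fits local polynomial charts as in Aamari and Levrard~\cite{AL}, localizes the posterior by Gaussian process estimates, expands the score in two time regimes, approximates the expansions by networks, and proves a generalization bound. The second, in \cite[Section 7]{ARD}, deduces the loss bound from Divol's theorem on Wasserstein estimation~\cite{Divol}. That deduction is brief because the work is in Divol's theorem, which needs the charts of~\cite{AL}, an estimator of the volume measure, higher-order kernels and negative Sobolev norms on a connected manifold. The second route does not address the tail bound.

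\subsection{Our Contribution}

Our proof rests on three observations.
\begin{enumerate}
\item \emph{It is enough to use scores of measures.} The score matching loss is then an average of Kullback--Leibler divergences. So we only have to approximate $\mu$, never its score. Denoising score matching becomes a likelihood method, and its oracle inequality takes a few lines.
\item \emph{The manifold need not be estimated.} We list $n^{O(1)}$ linear combinations of data points, and show that every point of $M$ is very close to a member of the list. We never have to decide which members are close to $M$. Naming a member costs $O(\log n)$ bits, whatever $D$ is.
\item \emph{At large noise the empirical measure is good enough.} Cut $M$ into cells as wide as the noise. Each cell contributes $O(1/n)$ to the divergence.
\end{enumerate}
Only textbook facts are used without proof. We need $M$ to be $(\alpha+1)$-smooth, where \cite{ARD} needs smoothness $d(\alpha+1)/(d-2)$ for $d\ge3$. This is the weakening conjectured in \cite[Section 8]{ARD}.

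Several ingredients are borrowed. From~\cite{ARD} we take the two time regimes, the idea that $M$ is locally close to the span of a few samples, and the use of Gaussian maxima for the tail bound (see also~\cite{LY}). That paper also uses de Bruijn's identity to compare two measures, and uses the empirical score when $d\le2$. Encoding parameters by linear combinations of samples, and then selecting from a finite list, is the sample compression method of Ashtiani et al.~\cite{ABHLMP}. The link between score matching and likelihood is developed in~\cite{Lyu,SDME,CKMM}. Lemma~\ref{lem:shift} is a case of the shifted chain rule of Altschuler and Chewi~\cite{AC}. Lemma~\ref{lem:oracle} follows the standard passage from the central condition to the Bernstein condition~\cite{vE}. Smoothed empirical measures and their scores are studied in fixed ambient dimension in~\cite{GGNP,WWY,ZYLL}. The dyadic telescoping in Section~\ref{sec:W} goes back to~\cite{OAS}. What we add is the combination of these tools into a complete proof in which $D$ never appears.

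Two points about scope should be made at once. First, \cite[Theorem 3.1]{ARD} allows a factor $(\log n)^\gamma$ with $\gamma\le1$ when $d=2$. Appendix~\ref{app:lower} shows that no estimator achieves this, and we prove every other case. Second, that theorem asserts the existence of an estimator, and \cite{ARD} derives it from a result on a particular class of sparse ReLU networks (their Theorem~3.3). We bypass that result and do not reprove it. Our estimator also minimizes the empirical denoising loss, but over softmax networks with one hidden layer of polynomial width.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the theorem, constructs the estimator and assembles the proof from the estimates of Sections~\ref{sec:tail}--\ref{sec:gen}. Section~\ref{sec:W} treats sampling, and Appendix~\ref{app:geom} checks two routine geometric facts. The proof of the theorem does not use Section~\ref{sec:W} or Appendix~\ref{app:lower}.

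\section{Preliminaries}\label{sec:prelim}

\subsection{Score Matching}

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ in $\R^D$. Thus $X_t$ has the law of $c_tX_0+\sigma_tZ$, where $Z\sim\cN(0,\Id_D)$ is independent of $X_0$, and
\[
c_t=e^{-t},\qquad \sigma_t^2=1-e^{-2t}\le2\min(t,1),\qquad \rho_t^2:=\sigma_t^2/c_t^2=e^{2t}-1\ge2t .
\]
All initial laws below are compactly supported probability measures. If $X_0\sim\nu$, we write $\nu_t$ for both the law and the density of $X_t$, and $s_\nu(t,\cdot)=\nabla\log\nu_t$ for the score. Differentiation gives Tweedie's formula
\begin{equation}\label{eq:tweedie}
s_\nu(t,x)=\int\frac{c_tw-x}{\sigma_t^2}\,\pi_t^\nu(dw\mid x),\qquad
\pi^\nu_t(dw\mid x)\propto e^{-\|x-c_tw\|^2/2\sigma_t^2}\,\nu(dw).
\end{equation}
Here $\pi_t^\nu(\cdot\mid x)$ is the law of $X_0$ given $X_t=x$.

The next lemma bounds the cost of reweighting a measure and moving its mass.

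\begin{lemma}\label{lem:shift}
Let $\lambda,\lambda',\nu',\nu$ be initial laws. Suppose that $\lambda'$ and $\nu'$ have a coupling that moves points by at most $r$, and that $\nu\ge\kappa\nu'$ for some $\kappa>0$. Then
\[
\KL(\lambda_t\|\nu_t)\le\KL(\lambda\|\lambda')+\frac{r^2}{4t}+\log\frac1\kappa .
\]
\end{lemma}

\begin{proof}
We may assume $\lambda\ll\lambda'$. Write the coupling as $\lambda'(dy)q(y,dw)$, and compare the two laws
\[
\lambda(dy)\,q(y,dw)\,\cN(c_ty,\sigma_t^2\Id)(dx)\quad\text{and}\quad
\lambda'(dy)\,q(y,dw)\,\cN(c_tw,\sigma_t^2\Id)(dx).
\]
By the chain rule their divergence is at most $\KL(\lambda\|\lambda')+r^2/2\rho_t^2$. This also bounds the divergence between their $x$-marginals $\lambda_t$ and $\nu'_t$. Finally, $\nu_t\ge\kappa\nu_t'$.
\end{proof}

We record two special cases. Take first $\lambda'=\lambda$ and $\nu'=\nu$. Then take $\lambda=\lambda'=\delta_y$ and let $\nu'$ be $\nu$ conditioned on the ball $B(y,r)$. This gives
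\begin{align}
\KL(\lambda_t\|\nu_t)&\le r^2/t\qquad\text{if $\lambda$ and $\nu$ are supported in $\{\|x\|\le r\}$},\label{eq:crude}\\
\KL((\delta_y)_t\|\nu_t)&\le r^2/4t-\log\nu(B(y,r)).\label{eq:ball}
\end{align}

Both $\lambda_t$ and $\nu_t$ solve $\partial_tq=\nabla\cdot(q\,(x+\nabla\log q))$. Integration by parts therefore gives de Bruijn's identity
\[
\frac{d}{dt}\KL(\lambda_t\|\nu_t)
=\int\Big(\partial_t\lambda_t\,\log\frac{\lambda_t}{\nu_t}-\frac{\lambda_t}{\nu_t}\,\partial_t\nu_t\Big)dx
=-\int\|s_\lambda-s_\nu\|^2\,d\lambda_t .
\]
The computation is justified because $\lambda_t$ has Gaussian tails, while $\log\lambda_t$, $\log\nu_t$ and their derivatives grow polynomially in $x$, locally uniformly in $t>0$. By~\eqref{eq:crude} the divergence tends to $0$ as $t\to\infty$. Hence, for $0<a<b$, the weighted score matching loss satisfies
\begin{equation}\label{eq:D}
\cD_{a,b}(\lambda,\nu):=\int_a^\infty\min(t,b)\int\|s_\lambda-s_\nu\|^2\,d\lambda_t\,dt
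=a\,\KL(\lambda_a\|\nu_a)+\int_a^b\KL(\lambda_t\|\nu_t)\,dt .
\end{equation}
For $\lambda=\delta_y$ this is the usual denoising loss of $s_\nu$ at the data point $y$:
\begin{equation}\label{eq:dsm}
\cD_{a,b}(\delta_y,\nu)=\int_a^\infty\min(t,b)\,\E\big\|s_\nu(t,c_ty+\sigma_tZ)+Z/\sigma_t\big\|^2\,dt .
\end{equation}

\subsection{Manifold Hypothesis}

For $u>0$, the norm $\|F\|_{C^u}$ is the largest of the supremum norms of the derivatives of $F$ of orders $0,\dots,k$, where $k=\lceil u\rceil-1$, and of the $(u-k)$-H\"older constant of the $k$th derivative. Derivatives are measured in Euclidean operator norm. Fix $\alpha>0$, $r_0\in(0,1]$ and $L\ge1$. Let $\pr_y$ be the orthogonal projection onto the tangent space $T_yM$, which we identify with $\R^d$.

\begin{assumption}\label{as:M}
$M$ is a compact $d$-dimensional submanifold of $\R^D$ contained in $\{\|x\|\le1\}$. For each $y\in M$, the map $y'\mapsto\pr_y(y'-y)$ sends an open subset of $M$ containing $M\cap B(y,r_0)$ bijectively onto $B(0,r_0)\subset\R^d$. Its inverse $\Phi_y$ satisfies $\|\Phi_y\|_{C^{\alpha+1}}\le L$.
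\end{assumption}

\begin{assumption}\label{as:mu}
The probability measure $\mu$ has a density $p\ge1/L$ with respect to the volume measure of $M$, and $\|p\circ\Phi_y\|_{C^\alpha}\le L$ for all $y\in M$.
\end{assumption}

These assumptions follow from those of \cite[Section 2]{ARD}. There $M$ contains $0$, has diameter at most $1$ and reach at least $\tau_{\min}$, and the same charts are bounded in $C^\beta$ for some $\beta\ge\alpha+1$. One takes $r_0=\min(1,\tau_{\min}/8)$.

\subsection{Notation}

The data $\cY=(y_1,\dots,y_n)$ are i.i.d.\ with law $\mu$, and $\mu_n$ is their empirical measure. We write $F_\#\nu$ for the image of $\nu$ under $F$. The constants $c,C$, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of ``$n$ large'' depend only on $d,\alpha,r_0,L$. They never depend on $D$. We assume throughout that $n$ is large. Ties are broken by a fixed ordering.

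The following standard facts are proved in Appendix~\ref{app:geom}.

\begin{lemma}\label{lem:geom}
\begin{enumerate}
\item[(i)] Let $0<r\le1$. Then $\mu(B(y,r))\gtrsim r^d$ for all $y\in M$. Moreover, $M$ has a partition into $N\lesssim r^{-d}$ cells $M_i\subset B(G_i,r)$, with $G_i\in M$ and $\mu(M_i)\gtrsim r^d$.
\item[(ii)] For some $J=J(d,r_0,L)$ there are maps $\Phi_j:[0,1]^d\to M$ and $f_j:[0,1]^d\to[0,\infty)$, $j\le J$, such that
\[
\mu=\sum_{j}(\Phi_j)_\#(f_j\,dz),\qquad \sum_j(\Phi_j)_\#(dz)\le C\mu,\qquad
\|\Phi_j\|_{C^{\alpha+1}}+\|f_j\|_{C^\alpha}\le C .
\]
\end{enumerate}
\end{lemma}

\section{Estimation of the Score Function in High Dimension}\label{sec:main}

Set
\[
\varepsilon=n^{-\frac{\alpha+1}{2\alpha+d}},\qquad T_0=\varepsilon^2,\qquad
R_n=\begin{cases}
n^{-\frac{2(\alpha+1)}{2\alpha+d}}(\log n)^{2-2/d},& d\ge3,\\
n^{-1}\log n,& d=2,\\
n^{-1},& d=1.
\end{cases}
\]

\begin{theorem}\label{thm:main}
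There is an estimator $\hat s$, depending only on $\cY$ and on $d,\alpha,r_0,L$, such that under Assumptions~\ref{as:M} and~\ref{as:mu}, for all large $n$,
\begin{equation}\label{eq:main}
\E_{\cY}\int_{T_0}^\infty\sigma_t^2\int\|\hat s(t,x)-s_\mu(t,x)\|^2\,\mu_t(dx)\,dt\le CR_n .
\end{equation}
Moreover, with probability at least $1-n^{-3}$ over $\cY$, for all $t\ge T_0$, $y\in M$ and $A>0$,
\begin{equation}\label{eq:tail}
\PP_Z\Big(\|\sigma_t\hat s(t,c_ty+\sigma_tZ)+Z\|>C\sqrt{(1+A)\log n}\Big)\le n^{-A}.
\end{equation}
\end{theorem}

Let us compare this with \cite[Theorem 3.1]{ARD}. There one fixes $\gamma>1-1/d$ and considers times between $\underline T\asymp(\log n)^\gamma\varepsilon^2$ and $\overline T=O(\log n)$. This range lies in $[T_0,\infty)$ for large $n$. The tail bound is stated there for $X_0\sim\mu$ with threshold $244\log n$, so it follows from~\eqref{eq:tail} once $n$ is large in terms of $A$. The loss bound stated there is $\varepsilon^2\polylog n$ for $d\ge3$ and $(\log n)^\gamma/n$ for $d\le2$. For large $n$ it follows from~\eqref{eq:main}, unless $d=2$ and $\gamma\le1$. In that case it is false, by Proposition~\ref{prop:lower}.

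As in \cite[Corollary 3.2]{ARD}, the estimator also yields a sampler whose error is free of $D$.

\begin{corollary}\label{cor:W}
Let $\hat\mu$ be the output law of the backward process driven by $\hat s$, started from $\cN(0,\Id_D)$ at time $\overline T=\log D+\log n$. It can be sampled exactly in two steps, and
\[
\E_\cY W_1(\mu,\hat\mu)\lesssim(\log n)^{3/2}R_n^{1/2}.
\]
\end{corollary}

\subsection{Construction of the estimator}

We use the scales
\[
h=1/\lceil n^{1/(2\alpha+d)}\rceil,\qquad \eta=h\,(\log n)^{-1/d},\qquad T_1=\eta^2 .
\]
They satisfy
\begin{equation}\label{eq:scales}
h^{2\alpha+2}\asymp h^{2-d}/n\asymp\varepsilon^2,\qquad h^{2\alpha}\ge n^{-1},\qquad n^{-2}\le T_0<T_1<1 .
\end{equation}
Let $\cY_1$ consist of the first $\lceil n/2\rceil$ data points and $\cY_2$ of the others. Put $m=\lceil\alpha\rceil$ and $Q=(m+1)^d$.

\paragraph{The list of points.} Let
\[
\cW=\Big\{\sum_{i=1}^Qa_iy_i'\ :\ y_i'\in\cY_1,\ a_i\in n^{-1}\mathbb Z\cap[-2,2]\Big\}.
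\]
Let $\Pi:\R^D\to\cW$ be the nearest-point map, and let $U$ be the uniform distribution on $\cW$.

\paragraph{The candidate measures.} Tile $[0,1]^d$ by cubes of side $h$, and let $\Gamma=[0,1]^d\cap(h/m)\mathbb Z^d$. Each closed cube contains $Q$ points of $\Gamma$. Given a scalar or vector function $v$ on $\Gamma$, let $\cI v$ be, on each cube, its Lagrange interpolant of degree at most $m$ in each variable. For every choice of functions
\[
w_j:\Gamma\to\cW,\qquad g_j:\Gamma\to n^{-1}\mathbb Z\cap[0,n],\qquad j\le J,
\]
form the probability measure on $\cW$
\begin{equation}\label{eq:cand}
\nu\ \propto\ \sum_{j=1}^J(\Pi\circ\cI w_j)_\#\big((\cI g_j)_+\,dz\big)+\frac1n\,U .
\end{equation}
Let $\cP$ be the set of these measures. We have $|\cW|\le(n(4n+1))^Q$ and $|\Gamma|\lesssim h^{-d}$, and the right side of~\eqref{eq:cand} has mass $O(n)$. Therefore
\begin{equation}\label{eq:count}
\log|\cP|\lesssim h^{-d}\log n,\qquad\text{and}\qquad \|w\|\le2Q,\quad \nu(\{w\})\ge n^{-C}\quad\text{for all }w\in\cW,\ \nu\in\cP .
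\end{equation}

\paragraph{The estimator.} We minimize the empirical denoising loss~\eqref{eq:dsm} and set
\begin{equation}\label{eq:est}
\hat\nu\in\argmin_{\nu\in\cP}\sum_{y\in\cY_2}\cD_{T_0,T_1}(\delta_y,\nu),\qquad
\hat s(t,\cdot)=\begin{cases}s_{\hat\nu}(t,\cdot),&0<t<T_1,\\ s_{\mu_n}(t,\cdot),&t\ge T_1.\end{cases}
\end{equation}

\begin{remark}
The second piece is also an empirical risk minimizer, over all measures. Indeed, by~\eqref{eq:D}, the difference $\frac1n\sum_i\cD_{T_1,1}(\delta_{y_i},\nu)-\cD_{T_1,1}(\mu_n,\nu)$ does not depend on $\nu$. By~\eqref{eq:tweedie}, each piece is $-x/\sigma_t^2$ plus a linear function of a softmax layer whose inputs are affine in $x$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Take the cells of Lemma~\ref{lem:geom}(i) for some $r\in[\eta/2,1]$, and an i.i.d.\ sample from $\mu$ of size at least $n/2$. Since $n\eta^d\asymp n^{2\alpha/(2\alpha+d)}/\log n$, Chernoff's bound gives
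\begin{equation}\label{eq:cells}
\PP(\text{some cell receives less than half its expected number of points})\le Ne^{-cnr^d}\le n^{-3}.
\end{equation}
Let $\cE$ be the event that every point of $M$ is within $\eta$ of a point of $\cY_1$. The case $r=\eta/2$ shows that $\PP(\cE)\ge1-n^{-3}$.

Since $\sigma_t^2\le2\min(t,1)$, the left side of~\eqref{eq:main} is at most
\[
2\,\E\,\cD_{T_0,T_1}(\mu,\hat\nu)+2\,\E\,\cD_{T_1,1}(\mu,\mu_n).
\]
Propositions~\ref{prop:small} and~\ref{prop:large} bound the two terms by $CR_n$.

For the tail bound, work on $\cE$ and fix $y\in M$. If $T_0\le t<T_1$, Lemma~\ref{lem:net} shows that $\hat\nu$ has an atom within $C\varepsilon\le C\rho_t$ of $y$. If $t\ge T_1$, then $\mu_n$ has an atom within $\eta\le\rho_t$ of $y$. All atoms of both measures have mass at least $n^{-C}$. Lemma~\ref{lem:tail} with $u=A\log n$ now gives~\eqref{eq:tail}. \qed

\section{A High Probability Bound on the Score Function}\label{sec:tail}

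For a finitely supported measure, the posterior can be localized by a single union bound.

\begin{lemma}\label{lem:tail}
Let $\nu$ be finitely supported, with every atom of mass at least $1/K$. Suppose that some atom lies within $b\rho_t$ of $y\in\R^D$. Put $X_t=c_ty+\sigma_tZ$ and $V=\rho_t^{-2}\int\|w-y\|^2\,\pi_t^\nu(dw\mid X_t)$. Then $\|\sigma_ts_\nu(t,X_t)+Z\|^2\le V$, and for all $u>0$,
\[
\PP\big(V>20\log(2K)+3b^2+16u\big)\le e^{-u}.
\]
\end{lemma}

\begin{proof}
For each atom $w$, let $v_w=(w-y)/\rho_t$ and $\phi_w=\langle Z,v_w\rangle-\|v_w\|^2/2$. By~\eqref{eq:tweedie}, the posterior weights are $\pi_w=\nu(\{w\})e^{\phi_w}/S$, where $S=\sum_w\nu(\{w\})e^{\phi_w}$, and $\sigma_ts_\nu(t,X_t)+Z=\sum_w\pi_wv_w$. The first claim is Jensen's inequality.

Let $Z_*=\max_w|\langle Z,v_w\rangle|/\|v_w\|$, with $0/0=0$. Since $Z_*\|v_w\|\le Z_*^2+\|v_w\|^2/4$,
\[
-Z_*^2-\tfrac34\|v_w\|^2\le\phi_w\le Z_*^2-\tfrac14\|v_w\|^2 .
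\]
Average the upper bound over $\pi$, and apply the lower bound to the atom near $y$:
\[
Z_*^2-\tfrac14V\ \ge\ \sum_w\pi_w\phi_w=\KL(\pi\|\nu)+\log S\ \ge\ \log S\ \ge\ -\log K-Z_*^2-\tfrac34b^2 .
\]
Thus $V\le8Z_*^2+4\log K+3b^2$. There are at most $K$ atoms, so $\PP(Z_*^2>2\log(2K)+2u)\le e^{-u}$.
\end{proof}

\section{Manifold Approximation}\label{sec:approx}

In this section we show that, on $\cE$, the list $\cW$ approximates $M$ and some member of $\cP$ approximates $\mu$. The charts appear only in the proofs. The estimator never has to find them.

\subsection{Approximating the Support}

\begin{lemma}\label{lem:net}
On $\cE$, we have $\dist(y,\cW)\lesssim\varepsilon$ for every $y\in M$.
\end{lemma}

\begin{proof}
Let $\zeta_1=0,\zeta_2,\dots,\zeta_Q$ be the points of $\{0,\frac1m,\dots,1\}^d$. Let $e_1,\dots,e_Q$ be the corresponding Lagrange basis of the polynomials of degree at most $m$ in each variable. Choose $y_i'\in\cY_1$ within $\eta$ of $\Phi_y(h\zeta_i)$. Then $y_i'\in M\cap B(y,r_0)$, so $y_i'=\Phi_y(hz_i)$ for some $z_i$. Applying $\pr_y$ gives $\|z_i-\zeta_i\|\le\eta/h=(\log n)^{-1/d}$.

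The matrix $(e_k(z_i))_{k,i}$ therefore tends to the identity as $n\to\infty$, uniformly in $y$. So there are $a_i\in[-2,2]$ with $\sum_ia_ie_k(z_i)=e_k(0)$ for all $k$. By linearity, $\sum_ia_iP(z_i)=P(0)$ for every $\R^D$-valued polynomial $P$ of degree at most $m$. Take for $P$ the Taylor polynomial of degree $m$ of $z\mapsto\Phi_y(hz)$ at $0$. Then $P(0)=y$, and
\[
\Big\|\sum_ia_iy_i'-y\Big\|=\Big\|\sum_ia_i\big(\Phi_y(hz_i)-P(z_i)\big)\Big\|\lesssim h^{\alpha+1}\le\varepsilon .
\]
Rounding the $a_i$ to multiples of $1/n$ adds at most $Q/n\lesssim\varepsilon$.
\end{proof}

\subsection{Approximating the Measure}

We use the usual interpolation bound. If $0<u\le\alpha+1$ and $F$ maps $[0,1]^d$ to any Euclidean space, then
\begin{equation}\label{eq:interp}
\|\cI v-F\|_\infty\lesssim h^u\|F\|_{C^u}+\max_{\Gamma}\|v-F\| .
\end{equation}
Indeed, on each cube $F$ is within $Ch^u\|F\|_{C^u}$ of a Taylor polynomial $P$ of degree at most $m$. On that cube $\cI v-F=\cI(v-P)+(P-F)$, and the Lagrange basis functions are bounded in terms of $m$ and $d$.

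\begin{proposition}\label{prop:approx}
On $\cE$, there is $\nu\in\cP$ with $\KL(\mu_t\|\nu_t)\lesssim h^{2\alpha}+\varepsilon^2/t$ for all $t>0$.
\end{proposition}

\begin{proof}
Take $\Phi_j$ and $f_j$ from Lemma~\ref{lem:geom}(ii). On $\Gamma$, let $w_j=\Pi\circ\Phi_j$, and let $g_j$ be $f_j$ rounded to a multiple of $1/n$. Let $\nu$ be the resulting candidate~\eqref{eq:cand}, and write $\tilde\Phi_j=\Pi\circ\cI w_j$ and $\tilde f_j=(\cI g_j)_+$. By Lemma~\ref{lem:net}, the bound~\eqref{eq:interp} and the inequality $\|\Pi x-y\|\le\dist(y,\cW)+2\|x-y\|$,
\[
\|\tilde\Phi_j-\Phi_j\|_\infty\lesssim\varepsilon,\qquad\|\tilde f_j-f_j\|_\infty\lesssim h^\alpha .
\]
Let $S=\sum_j\int\tilde f_j\,dz=1+O(h^\alpha)$, and define the probability measures
\[
\lambda'=\frac1S\sum_j(\Phi_j)_\#(\tilde f_j\,dz),\qquad\nu'=\frac1S\sum_j(\tilde\Phi_j)_\#(\tilde f_j\,dz).
\]
Since $\sum_j(\Phi_j)_\#(dz)\le C\mu$, the measure $\lambda'$ has density $1+O(h^\alpha)$ with respect to $\mu$. Hence $\KL(\mu\|\lambda')\le\chi^2(\mu\|\lambda')\lesssim h^{2\alpha}$. Using the same pair $(j,z)$ for both measures couples $\lambda'$ and $\nu'$ at distance $O(\varepsilon)$. Finally, $\nu\ge\kappa\nu'$ with $1/\kappa=1+1/(nS)$, so $\log(1/\kappa)\lesssim1/n\le h^{2\alpha}$. Now apply Lemma~\ref{lem:shift}.
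\end{proof}

\section{Generalization Error}\label{sec:gen}

\subsection{Small Times}

\begin{lemma}\label{lem:oracle}
Let $\cP$ be a fixed finite set of initial laws. Suppose that $\cD_{a,b}(\delta_y,\nu)\le bB$ for all $y\in M$ and $\nu\in\cP\cup\{\mu\}$. Let $\hat\nu$ minimize $\sum_y\cD_{a,b}(\delta_y,\nu)$ over $\cP$, where the sum runs over $n'$ independent samples from $\mu$. Then
\[
\E\,\cD_{a,b}(\mu,\hat\nu)\le2\min_{\nu\in\cP}\cD_{a,b}(\mu,\nu)+\frac{4b(B+2)\log|\cP|}{n'} .
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the maximum of $a$ and a uniform variable on $[0,b]$. By~\eqref{eq:D}, the normalized excess loss is an averaged log-likelihood ratio:
\[
\xi_\nu(y):=\frac{\cD_{a,b}(\delta_y,\nu)-\cD_{a,b}(\delta_y,\mu)}{b}
=\E_{\tau,Z}\log\frac{\mu_\tau}{\nu_\tau}(c_\tau y+\sigma_\tau Z).
\]
For $y\sim\mu$ we thus have $|\xi_\nu|\le B$ and $r_\nu:=\E\xi_\nu=\cD_{a,b}(\mu,\nu)/b$. By Jensen's inequality,
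\[
\E e^{-\xi_\nu}\le\E_\tau\int\frac{\nu_\tau}{\mu_\tau}\,d\mu_\tau=1 .
\]
For every real $x$ we have $e^{-x}-1+x\ge x^2/(2+x_+)$; for $x\ge0$ this is equivalent to $\tanh(x/2)\le x/2$. It follows that $\E\xi_\nu^2\le(B+2)r_\nu$. Put $\theta=1/(2B+4)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E e^{-\theta\xi_\nu}\le1-\theta r_\nu+\theta^2(B+2)r_\nu\le e^{-\theta r_\nu/2}.
\]
Let $\bar\xi_\nu$ be the sample mean of $\xi_\nu$. By independence, $\E\exp\big(n'\theta(r_\nu/2-\bar\xi_\nu)\big)\le1$. Summing over $\nu$ and using Jensen's inequality gives
\[
\E\max_{\nu\in\cP}\big(r_\nu/2-\bar\xi_\nu\big)\le\frac{\log|\cP|}{n'\theta}.
\]
The claim follows because $\E\bar\xi_{\hat\nu}=\E\min_\nu\bar\xi_\nu\le\min_\nu r_\nu$.
\end{proof}

\begin{proposition}\label{prop:small}
$\E\,\cD_{T_0,T_1}(\mu,\hat\nu)\lesssim R_n$.
\end{proposition}

\begin{proof}
Condition on $\cY_1$, which fixes $\cP$, and suppose that $\cE$ holds. By Lemma~\ref{lem:net}, \eqref{eq:count} and Lemma~\ref{lem:geom}(i), we have $\nu(B(y,C\varepsilon))\ge n^{-C}$ for all $y\in M$ and $\nu\in\cP\cup\{\mu\}$. By~\eqref{eq:ball}, $\KL((\delta_y)_t\|\nu_t)\lesssim\log n$ for $t\ge T_0=\varepsilon^2$. So, by~\eqref{eq:D}, Lemma~\ref{lem:oracle} applies with $B=C\log n$. Together with Proposition~\ref{prop:approx} and~\eqref{eq:scales}, it gives
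\begin{align*}
\E\big[\cD_{T_0,T_1}(\mu,\hat\nu)\mid\cY_1\big]
&\lesssim T_1h^{2\alpha}+\varepsilon^2\Big(1+\log\frac{T_1}{T_0}\Big)+\frac{T_1h^{-d}\log^2n}{n}\\
&\lesssim\varepsilon^2\log n+\varepsilon^2(\log n)^{2-2/d}.
\end{align*}
This is $O(R_n)$, because $\varepsilon^2=1/n$ for $d=2$ and $\varepsilon^2\log n=o(1/n)$ for $d=1$. Outside $\cE$, \eqref{eq:crude} and~\eqref{eq:D} give $\cD_{T_0,T_1}(\mu,\hat\nu)\lesssim\log n$. This contributes $O(n^{-3}\log n)$.
\end{proof}

\subsection{Large Times}

\begin{proposition}\label{prop:large}
For $T_1\le t\le1$ we have $\E\,\KL(\mu_t\|(\mu_n)_t)\lesssim t^{-d/2}/n$. Consequently, $\E\,\cD_{T_1,1}(\mu,\mu_n)\lesssim R_n$.
\end{proposition}

\begin{proof}
Take the cells $M_i\subset B(G_i,r)$ of Lemma~\ref{lem:geom}(i) with $r=\sqrt t\le\rho_t$. Let $p_i=\mu(M_i)$, and note that $np_i\ge1$. Let $\cF$ be the event that $\mu_n(M_i)\ge p_i/2$ for all $i$. By~\eqref{eq:cells} and~\eqref{eq:crude}, its complement contributes at most $n^{-3}/t\le1/n$ to the expectation.

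For $y\in M_i$, put $v=(y-G_i)/\rho_t$ and $\Lambda_y=\exp(\langle Z,v\rangle-\|v\|^2/2)$. This is the density ratio $(\delta_y)_t/(\delta_{G_i})_t$ at the point $c_tG_i+\sigma_tZ$. Since $\|v\|\le1$, we have, in every dimension,
\[
\E_Z\Lambda_y^4\le e^6,\qquad\E_Z\Lambda_y^{-2}\le e^3 .
\]
Let $H_i=\int_{M_i}\Lambda_y\,\mu(dy)$ and $\hat H_i=\int_{M_i}\Lambda_y\,\mu_n(dy)$. Split $\mu_t$ and $(\mu_n)_t$ into the contributions of the cells, and use $(\sum a_i)^2/\sum b_i\le\sum a_i^2/b_i$. On $\cF$ this gives
\[
\KL(\mu_t\|(\mu_n)_t)\le\int\frac{(\mu_t-(\mu_n)_t)^2}{(\mu_n)_t}\,dx\le\sum_{i=1}^N\E_Z\frac{(H_i-\hat H_i)^2}{\hat H_i}.
\]

For the denominator, Jensen's inequality gives $\hat H_i^{-2}\le\mu_n(M_i)^{-3}\int_{M_i}\Lambda_y^{-2}\mu_n(dy)$. Hence $\E[1_\cF\hat H_i^{-2}]\lesssim p_i^{-2}$.

For the numerator, fix $Z$. Then $\hat H_i$ is an average of $n$ independent copies of $\zeta=1_{M_i}(y)\Lambda_y$, whose mean is $H_i$. Also $(\E_y\zeta^2)^2\le p_i\,\E_y\zeta^4$. Expanding the fourth power gives
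\[
\E_\cY(H_i-\hat H_i)^4\le\frac{3(\E_y\zeta^2)^2}{n^2}+\frac{16\,\E_y\zeta^4}{n^3}\le\frac{19\,p_i}{n^2}\,\E_y\zeta^4 .
\]
Averaging over $Z$, we get $\E(H_i-\hat H_i)^4\lesssim(p_i/n)^2$.

By the Cauchy--Schwarz inequality, each of the $N\lesssim t^{-d/2}$ cells contributes $O(1/n)$. This proves the first claim. By~\eqref{eq:D},
\[
\E\,\cD_{T_1,1}(\mu,\mu_n)\lesssim\frac1n\Big(\eta^{2-d}+\int_{\eta^2}^1t^{-d/2}\,dt\Big).
\]
This is $O(1/n)$ for $d=1$ and $O(n^{-1}\log n)$ for $d=2$. For $d\ge3$ it is $O(\eta^{2-d}/n)=O(\varepsilon^2(\log n)^{1-2/d})$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\section{Wasserstein Convergence}\label{sec:W}

On each of its two time ranges, $\hat s$ is the exact score of a known discrete measure. The backward transitions are therefore conditional laws of the forward process, and they can be simulated exactly. Start from $x\sim\cN(0,\Id_D)$.
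\begin{enumerate}
\item Draw $y\sim\pi^{\mu_n}_{\overline T}(\cdot\mid x)$. Then draw $x'$ from the Gaussian law of $X_{T_1}$ given $X_0=y$ and $X_{\overline T}=x$.
\item Output $w\sim\pi^{\hat\nu}_{T_1}(\cdot\mid x')$.
\end{enumerate}
Given the data, the law of $w$ is $\hat\mu$.

\begin{proof}[Proof of Corollary~\ref{cor:W}]
The output has norm at most $2Q$, so we may ignore the complement of $\cE$. By convexity, $\KL\big((\mu_n)_{\overline T}\|\cN(0,\Id_D)\big)\le De^{-2\overline T}\le n^{-2}$. By Pinsker's inequality, we may therefore assume $x\sim(\mu_n)_{\overline T}$ at a cost $O(1/n)$ in $W_1$. Then $x'\sim(\mu_n)_{T_1}$.

Fix the data and a $1$-Lipschitz function $f$ with $f(0)=0$. Write $\E_\lambda$ for expectation over the forward process with $X_0\sim\lambda$. Let $t_j=2^jT_1$, and let $j_0,\dots,j_1$ be the $O(\log n)$ integers $j$ with $t_j\in[T_0,1]$. Define
\[
F_j=\int f\,d\pi^{\hat\nu}_{t_j}(\cdot\mid X_{t_j})\quad(j_0\le j\le j_1),\qquad F_{j_1+1}=0,\qquad\Delta_j=F_j-F_{j+1}.
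\]
For $\lambda\in\{\mu,\mu_n,\hat\nu\}$, Lemmas~\ref{lem:tail} and~\ref{lem:net} give $\E_\lambda(F_j-f(X_0))^2\lesssim t_j\log n$; for $j=j_1+1$ this bound is trivial. Hence $\E_\lambda\Delta_j^2\lesssim t_j\log n$. Moreover, $\int f\,d\hat\mu=\E_{\mu_n}F_0$, and $\E_{\hat\nu}\Delta_j=0$ for $j<0$ by the tower property. Thus
\[
\int f\,d(\mu-\hat\mu)=\E_\mu[f(X_0)-F_{j_0}]+\sum_{j_0\le j<0}(\E_\mu-\E_{\hat\nu})\Delta_j+\sum_{0\le j\le j_1}(\E_\mu-\E_{\mu_n})\Delta_j .
\]
The first term is $O(\varepsilon\sqrt{\log n})$.

For any two laws $P,P'$, the Cauchy--Schwarz inequality and $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$ give
\[
\Big(\int g\,d(P-P')\Big)^2\le2\,\KL(P\|P')\int g^2\,d(P+P').
\]
Apply this to the laws of $(X_{t_j},X_{t_{j+1}})$ under $\E_\mu$ and $\E_\lambda$. By the Markov property their divergence is $\KL(\mu_{t_j}\|\lambda_{t_j})$. Since the divergence decreases in time, \eqref{eq:D} gives $t\,\KL(\mu_t\|\lambda_t)\le\cD_{a,b}(\mu,\lambda)$ for $a\le t\le b$. So the square of each summand above is at most
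\[
C\log n\,\big(\cD_{T_0,T_1}(\mu,\hat\nu)+\cD_{T_1,1}(\mu,\mu_n)\big).
\]
Take the supremum over $f$, then the expectation over the data, and apply Propositions~\ref{prop:small} and~\ref{prop:large}.
\end{proof}

\section{Conclusion and Future Work}

The ambient dimension disappears for two reasons. The divergence between two Gaussians with the same isotropic covariance depends only on the distance between their centers and the noise level. And once a sample is available, a point of $M$ can be described accurately with $O(\log n)$ bits.

The result is statistical. The minimization in~\eqref{eq:est} runs over exponentially many candidates, and the hidden layer is wider than the networks of~\cite{ARD}. It would be interesting to find an equally short argument for small networks or for an efficient algorithm. It would also be interesting to remove the lower bound on the density.

\appendix

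\section{Geometric Results}\label{app:geom}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Each chart $\Phi_y$ is $L$-Lipschitz. Its Jacobian is at least $1$, because $\pr_y\circ\,d\Phi_y=\Id_d$.

(i) For $r\le r_0$, the ball $B(y,r)$ contains $\Phi_y(B(0,r/L))$, which has $\mu$-measure $\gtrsim r^d$. For $r_0<r\le1$ the bound follows by monotonicity. Now take a maximal set $\{G_i\}\subset M$ with pairwise distances at least $r$, and let $M_i$ be its Voronoi cells in $M$. Then $M\cap B(G_i,r/2)\subset M_i\subset B(G_i,r)$. So each cell has mass $\gtrsim r^d$, and there are $O(r^{-d})$ cells.

(ii) Let $a=r_0/(2\sqrt d)$, so that $[-a,a]^d\subset B(0,r_0)$. Take the centers $G_j$ from (i) with $r=a/4$. Fix a smooth function $\psi:\R\to[0,1]$ that equals $1$ on $[0,a^2/16]$ and $0$ on $[a^2/4,\infty)$. Put
\[
\chi_j(y)=\frac{\psi(\|y-G_j\|^2)}{\sum_l\psi(\|y-G_l\|^2)},\qquad
\Phi_j(z)=\Phi_{G_j}\big(2az-(a,\dots,a)\big),
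\]
and let $f_j=\big((\chi_jp)\circ\Phi_j\big)\sqrt{\det(d\Phi_j^Td\Phi_j)}$. The denominator of $\chi_j$ is at least $1$ on $M$. The $\chi_j$ sum to $1$ on $M$, and $\chi_j$ vanishes on $M$ outside $\Phi_j([0,1]^d)$. The change of variables formula gives $\mu=\sum_j(\Phi_j)_\#(f_j\,dz)$ and $(\Phi_j)_\#(dz)\le L(2a)^{-d}\mu$.

The functions $\|\Phi_j-G_l\|^2$ and the entries of the $d\times d$ matrix $d\Phi_j^Td\Phi_j$ are inner products of maps that are bounded in $C^\alpha$. By the Leibniz rule and the Cauchy--Schwarz inequality, they are bounded in $C^\alpha$ independently of $D$. The denominator and the determinant are bounded below, so $\|f_j\|_{C^\alpha}\lesssim1$. Finally, repeating a chart with $f_j=0$, we may take the number of charts to depend only on $d,r_0,L$.
\end{proof}

\section{The Logarithm is Necessary for $d=2$}\label{app:lower}

\begin{proposition}\label{prop:lower}
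Let $\alpha,K>0$. There are $r_0$, $L$ and a $C^\infty$ surface $M\subset\R^8$ of diameter at most $1$, satisfying Assumption~\ref{as:M}, such that for all large $n$ and every estimator $\hat s$,
\[
\sup_\mu\ \E_\cY\int_{n^{-1/2}}^1\sigma_t^2\int\|\hat s-s_\mu\|^2\,d\mu_t\,dt\ \ge\ K\,\frac{\log n}{n}.
\]
The supremum is over the measures on $M$ that satisfy Assumption~\ref{as:mu}.
\end{proposition}

Translating $M$ does not change this risk, so the normalization $0\in M$ of~\cite{ARD} can be imposed as well. With $K=2$, the proposition rules out the bound $(\log n)^\gamma/n$ for every $\gamma\le1$.

\begin{proof}
We use Assouad's method. In this proof $c$ and $C$ denote absolute constants. Fix an integer $q\ge1$. The torus $(\R/2\pi\mathbb Z)^2$ acts on $\mathbb C^4=\R^8$ by the isometries
\[
O_\theta=\operatorname{diag}(e^{i\theta_1},e^{i\theta_2},e^{iq\theta_1},e^{iq\theta_2}).
\]
Let $M$ be the orbit of $\frac14(1,1,1,1)$, and let $\mu^0$ be its uniform distribution. Write $\vartheta(x)$ for the parameter $\theta$ of a point of $M$ nearest to $x$.

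\emph{The hypotheses.} Let $\kappa=1/(2\lceil\alpha\rceil+6)$ and $\mathcal K=\{1,\dots,\lfloor n^\kappa\rfloor\}^2$. For $\omega\in\{\pm1\}^{\mathcal K}$, define
\[
\frac{d\mu^\omega}{d\mu^0}=1+\frac1{4\sqrt n}\sum_{k\in\mathcal K}\omega_k\cos\langle k,\vartheta\rangle .
\]
The perturbation and its derivatives up to order $\lceil\alpha\rceil$ tend to $0$ uniformly. So Assumption~\ref{as:mu} holds, with $L$ depending only on $q$ and $\alpha$. If $\omega$ and $\omega'$ differ in one sign, then $\chi^2(\mu^\omega\|\mu^{\omega'})\le1/(4n)$. The laws of the two samples are then within $1/2$ in total variation.

\emph{Their scores.} For $X_0\sim\mu^0$, let $u_k(t,x)=\E[e^{i\langle k,\vartheta(X_0)\rangle}\mid X_t=x]$ and $g_k=\operatorname{Re}u_k$. Then
\[
r_\omega:=\frac{\mu_t^\omega}{\mu^0_t}=1+\frac1{4\sqrt n}\sum_k\omega_kg_k=1+o(1)\ \text{ uniformly},\qquad
s_{\mu^\omega}-s_{\mu^0}=\frac{\nabla r_\omega}{r_\omega}.
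\]
Let $\|\cdot\|_H$ be the norm of $L^2(\sigma_t^2\,\mu_t^0(dx)\,dt)$ over $n^{-1/2}\le t\le1$. The measure $\mu^0_t$ is invariant under the action, and
\begin{equation}\label{eq:equiv}
u_k(t,O_\theta x)=e^{i\langle k,\theta\rangle}u_k(t,x).
\end{equation}
Averaging over $\theta$ shows that the fields $\nabla g_k$ are orthogonal in $H$. Hence, for all $\omega$,
\[
\|\nabla r_\omega\|_H^2=V:=\frac1{16n}\sum_k\|\nabla g_k\|_H^2,\qquad
\|s_{\mu^\omega}-s_{\mu^0}-\nabla r_\omega\|_H^2=o(V).
\]

Draw $\omega$ uniformly at random, and guess $\omega_k$ by the sign of $\langle\hat s-s_{\mu^0},\nabla g_k\rangle_H$. Each guess is wrong with probability at least $1/4$. By orthogonality, $\E\|\hat s-s_{\mu^0}-\nabla r_\omega\|_H^2\ge V/4$. Since $\mu^\omega_t\ge\mu_t^0/2$, the supremum in the statement is at least $cV$ for large $n$.

\emph{The size of $V$.} Near $M$, the map $\vartheta$ is smooth and its differential has norm at most $8/q$. So, for $t$ small in terms of $q$, the mean squared distance on the torus between $\vartheta(X_t)$ and $\vartheta(X_0)$ is at most $Ct/q^2$. Therefore
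\[
\E|u_k(t,X_t)|\ge\E\cos\langle k,\vartheta(X_0)-\vartheta(X_t)\rangle\ge\tfrac12
\qquad\text{for }t\le t_k:=cq^2/\|k\|^2,
\]
provided that $\|k\|\ge k_0(q)$. Differentiating~\eqref{eq:equiv} at $\theta=0$ in the direction $k/\|k\|$ gives $\|k\|\,|\operatorname{Im}u_k|\le q\|x\|\,\|\nabla g_k\|$. By~\eqref{eq:equiv} again, $\E|\operatorname{Im}u_k|=\frac2\pi\E|u_k|$. Since $\E\|X_t\|^2\le9$, the Cauchy--Schwarz inequality gives $\E\|\nabla g_k(t,X_t)\|^2\ge c\|k\|^2/q^2$ for $t\le t_k$.

For $k_0$ and $n$ large, we have $2n^{-1/2}\le t_k\le1$ for all $k\in\mathcal K$ with $\|k\|\ge k_0$. Integrating in time gives $\|\nabla g_k\|_H^2\ge cq^2/\|k\|^2$. Summing over $k$, we get $V\ge cq^2\kappa\,n^{-1}\log n$ for large $n$. It remains to choose $q$ large in terms of $K$ and $\alpha$.
\end{proof}

\end{document}
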